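# Online Federated Learning from a Single Inequality

Claude

*Autonomous unpublished manuscript*

***Abstract*— In online federated learning, clients face arbitrary streams of losses and average their models only occasionally. Mitra, Hassani and Pappas introduced the algorithm `FedOMD` for this problem and bounded its regret by $D^2/\eta+5\eta L^2\tau T$, where $\tau$ is the longest communication gap. Their proof combines a regret decomposition, a drift analysis around the average iterate, and a local regret bound. We replace these three lemmas by one inequality for one mirror descent step, into which we make two substitutions. The proof uses no average iterate, no dual norm and no Fenchel–Young inequality. It keeps the original hypotheses and lowers the constant 5 to 1. The accompanying guarantees for strongly convex losses and for excess risk also follow, both in sharper form.**

## I. Introduction

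In federated learning, clients train a shared model on private data and coordinate through a server at infrequent intervals [1]. Mitra, Hassani and Pappas [2] formulated an online version, in which the losses are arbitrary and each client's prediction is judged on the losses of all clients. Their main theorem states that local mirror descent with occasional averaging has regret $O(\sqrt{\tau T})$ over a horizon $T$. It allows any norm, any compact convex decision set, and any communication schedule with gaps at most $\tau$.

A client in this model has two handicaps: it has not yet seen its current loss, and it does not know where the other clients are. The proof in [2] estimates their costs separately. The first is handled by the Fenchel–Young inequality. The second is handled by tracking each client's deviation from the average iterate, as is common for local methods [3].

Both costs can be bounded by the length of one path. Suppose $k$ steps have passed since the last synchronization. Start at the prediction of client $i$, walk back to the synchronized model, and then walk forward to the point that client $j$ is about to compute. This takes $2k+1$ mirror descent steps. Over a block of $\tau$ time-steps, the total is $1+3+\dots+(2\tau-1)=\tau^2$, and this count accounts for the whole error term.

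**Contributions:** We give a self-contained proof of [2, Theorem 1] from a single one-step inequality (Lemma 1). One substitution into it bounds the length of a step, and a second bounds the regret. The same inequality gives [2, Theorem 2] with the constant 17 reduced to 4. For completeness, we also recover [2, Theorem 3], using one concentration inequality and no union bound.

The individual tools are known, and our contribution is the shorter route through them. From [2] we keep the averaged Bregman potential, and the observation that clients take short steps from a common point. Comparing a learner with its next iterate is the "be-the-leader" idea of Kalai and Vempala [4], developed as *forward regret* in [5], [6]. The optimality inequality (10) below is that of Chen and Teboulle [7]. Pairwise distances between clients are used for local SGD in [8].

## II. Setting and Problem Formulation

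We use the model of [2]. The clients form a set $\mathcal S=\{1,\dots,m\}$, and decisions lie in a compact convex set $\mathcal X\subset\mathbb R^n$. An arbitrary norm $\|\cdot\|$ is fixed throughout. At time $t\in[T]=\{1,\dots,T\}$, client $i$ commits to $x_{i,t}\in\mathcal X$. It then observes the gradient at $x_{i,t}$ of a convex, differentiable loss $l_{i,t}:\mathcal X\to\mathbb R$. With the global loss $l_t=\frac1m\sum_{j}l_{j,t}$, the collective regret is

$$R_T=\frac1m\sum_{i=1}^m\sum_{t=1}^T l_t(x_{i,t})-\min_{u\in\mathcal X}\sum_{t=1}^T l_t(u).\tag{1}$$

**Communication constraints:** The server is available only at the times in $\mathcal I=\{t_1,\dots,t_r\}$, where $1=t_1<\dots<t_r=T$. Put $t_{r+1}=T+1$. These times cut $[T]$ into *blocks* $\{t_p,\dots,t_{p+1}-1\}$ of lengths $\tau_p=t_{p+1}-t_p$. The lengths sum to $T$, and $\tau=\max_p\tau_p$ is the longest communication gap.

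**Connections to related settings:** The later analyses that we know of concern different statements. Kwon, Park and Hong [9] and Sahu, Jawanpuria and Sharma [10] assume smooth losses and Euclidean geometry. Patel et al. [11] charge each client only for its own loss, so the cross terms $l_{j,t}(x_{i,t})$ in (1) do not appear. The peer-to-peer theory, in which agents exchange iterates over a graph, is surveyed in [12]. We know of no earlier proof of the full theorem that is simpler than the original, so we compare with [2].

**Problem:** We seek the most direct derivation of the guarantees in [2], with no change to the algorithm, no added hypothesis, and no loss in the constants.

## III. Federated Online Mirror Descent

Let $\psi$ be differentiable and 1-strongly convex on $\mathcal X$. Equivalently, its Bregman divergence satisfies

$$B_\psi(y,x)\triangleq\psi(y)-\psi(x)-\langle\nabla\psi(x),y-x\rangle\ \ge\ \tfrac12\|y-x\|^2,\qquad x,y\in\mathcal X.\tag{2}$$

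Given learning rates $\eta_t>0$, the algorithm is as follows.

**Algorithm 1** `FedOMD` [2]

All clients start at the same point $x_{i,1}=z\in\mathcal X$. For $t=1,\dots,T$:

1. Each client $i$ predicts $x_{i,t}$ and takes the *local step*
$$y_{i,t+1}=\operatorname*{argmin}_{v\in\mathcal X}\ \big\{\eta_t\langle\nabla l_{i,t}(x_{i,t}),v\rangle+B_\psi(v,x_{i,t})\big\}.\tag{3}$$
2. If $t+1\in\mathcal I$, each client sets $x_{i,t+1}=\frac1m\sum_j y_{j,t+1}$. Otherwise it sets $x_{i,t+1}=y_{i,t+1}$.

The update at $t=T$ affects no prediction. We include it only to keep the notation uniform.

## IV. Regret Guarantees of FedOMD

The two assumptions below are those of [2].

**Assumption 1.** *Each $l_{i,t}$ is $L$-Lipschitz on $\mathcal X$ with respect to $\|\cdot\|$.*

**Assumption 2.** *For each $u\in\mathcal X$, the function $B_\psi(u,\cdot)$ is convex on $\mathcal X$.*

Write $D^2=\sup_{x,y\in\mathcal X}B_\psi(x,y)$.

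**Theorem 1.** *Run `FedOMD` on convex losses with a constant rate $\eta_t=\eta$. Under Assumptions 1 and 2, every $i\in\mathcal S$ and $u\in\mathcal X$ satisfy*

$$\sum_{t=1}^T\big(l_t(x_{i,t})-l_t(u)\big)\le\frac{B_\psi(u,z)}{\eta}+\eta L^2\sum_{p=1}^r\tau_p^2.\tag{4}$$

*Consequently,*

$$R_T\le\frac{D^2}{\eta}+\eta L^2\tau T.\tag{5}$$

*The rate $\eta=D/(L\sqrt{\tau T})$ gives $R_T\le2LD\sqrt{\tau T}$, and the rate $\eta=D/(L\sqrt{5\tau T})$ gives $R_T\le3LD\sqrt{\tau T}$.*

This contains [2, Theorem 1], which asserts the bound $D^2/\eta+5\eta L^2\tau T$ for general $\eta$, and $5LD\sqrt{\tau T}$ for the second rate.[^1]

**Definition 1.** *A differentiable $f$ is called $\sigma$-strongly convex relative to $\psi$ when $f(x)-f(u)\le\langle\nabla f(x),x-u\rangle-\frac\sigma2B_\psi(u,x)$ for all $x,u\in\mathcal X$.*

**Theorem 2.** *Run `FedOMD` with $\eta_t=2/(\sigma t)$ on losses that are $\sigma$-strongly convex relative to $\psi$. Under Assumptions 1 and 2,*

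$$R_T\le\frac{4L^2\tau}{\sigma}(1+\log T).\tag{6}$$

**Discussion:** The original proof of Theorem 1 takes three lemmas and twenty-one numbered displays [2, (15)–(35)]. Ours takes one lemma and six displays, because three parts of the argument are removed.

(i) The one-step inequality evaluates the loss at a free point, which can be another client's prediction. This removes the average iterate, its recursion, and the decomposition of the regret around it.

(ii) The bound on the step length is a special case of the same inequality. It needs no separate optimality argument.

(iii) The cost of not knowing the current loss is one more step on a path that we measure anyway. This removes the Fenchel–Young estimate. Gradients are tested only on directions within $\mathcal X$, so dual norms are not needed either.

We use Assumption 2 once, and it cannot be dropped. To see this, take $\mathcal X=[-1,1]$ and $z=0$, with $\psi(x)=x^2/2$ for $x\ge0$ and $\psi(x)=x^2$ for $x\le0$. Give two clients the losses $l_{1,t}(x)=-x$ and $l_{2,t}(x)=2x$. For $a\ge0$, the local step sends their models $(a,-a)$ to $(a',-a')$, where $a'=\min\{a+\eta_t,1\}$. The predictions therefore always sum to zero. Since $l_t(x)=x/2$, we get $R_T=T/2$ for all learning rates and schedules.

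## V. Statistical Guarantees of FedOMD

Now let $l_{i,t}=l_i(\cdot\,;\xi_{i,t})$, where $l_i$ takes values in $[0,B]$ and is convex in its first argument. As in [2], the tuples $(\xi_{1,t},\dots,\xi_{m,t})$ are i.i.d. draws from a product measure, so all $mT$ samples are independent. Define the local risks, the global risk, and the output by

$$F_i(x)=\mathbb E[l_i(x;\xi_{i,1})],\qquad F=\frac1m\sum_{i}F_i,\qquad \hat x_T=\frac1{mT}\sum_{i,t}x_{i,t}.$$

**Theorem 3.** *In this model, let Assumptions 1 and 2 hold, and run `FedOMD` with either tuned rate from Theorem 1. For each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$F(\hat x_T)-\min_{x\in\mathcal X}F(x)\le3LD\sqrt{\frac\tau T}+B\sqrt{\frac{2}{mT}\log\frac1\delta}.\tag{7}$$

**Discussion:** The bound in [2, Theorem 3] is $5LD\sqrt{\tau/T}+2B\sqrt{(2/T)\log(2m/\delta)}$, which (7) implies. Both proofs use the online-to-batch conversion of [13]. We subtract the comparator's loss first and reveal the samples one at a time. A single martingale then suffices, and the deviation term decreases with $m$.

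## VI. Analysis

The only lemma concerns one learner taking one step.

**Lemma 1.** *Let $f$ be convex, differentiable and $L$-Lipschitz on $\mathcal X$. Given $x\in\mathcal X$ and $\eta>0$, let $y$ minimize $\phi(v)=\eta\langle\nabla f(x),v\rangle+B_\psi(v,x)$ over $\mathcal X$. Then, for all $u,w\in\mathcal X$,*

$$f(w)-f(u)\le\frac{B_\psi(u,x)-B_\psi(u,y)-B_\psi(y,x)}{\eta}+L\big(\|w-x\|+\|x-y\|\big).\tag{8}$$

*Proof.* Put $g=\nabla f(x)$. Adding $f(w)-f(x)\le L\|w-x\|$ to the convexity inequality $f(x)-f(u)\le\langle g,x-u\rangle$ gives

$$f(w)-f(u)\le L\|w-x\|+\langle g,x-y\rangle+\langle g,y-u\rangle.\tag{9}$$

The middle term is the limit of $\big(f(x)-f(x+s(y-x))\big)/s$ as $s\downarrow0$, so it is at most $L\|x-y\|$.

For the last term, note that $\phi-\psi$ is affine, so $\phi$ and $\psi$ have the same Bregman divergence. Since $y$ minimizes $\phi$ over a convex set,

$$\phi(u)-\phi(y)-B_\psi(u,y)=\langle\nabla\phi(y),u-y\rangle\ge0.\tag{10}$$

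Written out, this says $\eta\langle g,y-u\rangle\le B_\psi(u,x)-B_\psi(u,y)-B_\psi(y,x)$. □

*Proof.* (**Theorem 1**) First substitute $w=u=x$ in (8). Together with (2), this gives

$$\|x-y\|^2\le B_\psi(x,y)+B_\psi(y,x)\le\eta L\|x-y\|,\tag{11}$$

so every local step has length at most $\eta L$. For $t$ in the block starting at $t_p$, let $k_t=t-t_p$. Any two predictions $x_{i,t}$ and $x_{j,t}$ are each $k_t$ local steps from the model shared at time $t_p$. Hence

$$\|x_{i,t}-x_{j,t}\|+\|x_{j,t}-y_{j,t+1}\|\le(2k_t+1)\eta L.\tag{12}$$

Fix $i$ and $u$, and let $\Phi_t=\frac1m\sum_jB_\psi(u,x_{j,t})$. Then $\Phi_{t+1}\le\frac1m\sum_jB_\psi(u,y_{j,t+1})$. This is an equality if $t+1\notin\mathcal I$, and follows from Assumption 2 otherwise.

Now apply (8) to client $j$'s step at time $t$, substituting $w=x_{i,t}$. Discard $-B_\psi(y,x)\le0$, use (12), and average over $j$:

$$l_t(x_{i,t})-l_t(u)\le\frac{\Phi_t-\Phi_{t+1}}{\eta}+(2k_t+1)\eta L^2.\tag{13}$$

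Sum over $t$. The first term telescopes to at most $\Phi_1/\eta=B_\psi(u,z)/\eta$, and the odd numbers $2k_t+1$ add up to $\tau_p^2$ over block $p$. This is (4). Averaging over $i$ and using $\sum_p\tau_p^2\le\tau T$ gives (5). The two tuned rates give the constants $2$ and $6/\sqrt5<3$. □

The strongly convex case uses the same two substitutions, with the telescoping familiar from [14].

*Proof.* (**Theorem 2**) Using Definition 1 in place of convexity subtracts $\frac\sigma2B_\psi(u,x)$ from the right side of (9), and hence of (8). By (11), a local step taken at time $s$ has length at most $\eta_sL$. So (13) becomes

$$l_t(x_{i,t})-l_t(u)\le\Big(\frac1{\eta_t}-\frac\sigma2\Big)\Phi_t-\frac{\Phi_{t+1}}{\eta_t}+L^2\Big(\eta_t+2\sum_{s=t-k_t}^{t-1}\eta_s\Big).$$

The terms in $\Phi$ equal $\frac\sigma2\big((t-1)\Phi_t-t\Phi_{t+1}\big)$, and their sum over $t$ is $-\frac\sigma2T\Phi_{T+1}\le0$. A given $\eta_s$ appears in the inner sum only for later times $t$ in its own block, of which there are at most $\tau-1$. Summing over $t$ and averaging over $i$ therefore gives

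$$R_T\le(2\tau-1)L^2\sum_{s=1}^T\frac2{\sigma s}\le\frac{4L^2\tau}{\sigma}(1+\log T).\qquad\square$$

For Theorem 3 we use the Azuma–Hoeffding inequality [15], [16] in the following form. If $d_1,\dots,d_N$ take values in $[-B,B]$ and are adapted to a filtration $(\mathcal F_k)$, then with probability at least $1-\delta$,

$$\frac1N\sum_{k=1}^N\mathbb E[d_k\mid\mathcal F_{k-1}]\le\frac1N\sum_{k=1}^Nd_k+B\sqrt{\frac2N\log\frac1\delta}.$$

*Proof.* (**Theorem 3**) Let $x^*$ minimize $F$ over $\mathcal X$, and set

$$d_{j,t}=\frac1m\sum_{i=1}^m\big(l_{j,t}(x_{i,t})-l_{j,t}(x^*)\big)\in[-B,B].$$

Reveal the $N=mT$ samples in order of time, and within each time in order of client. The predictions at time $t$ depend only on samples from earlier times. By independence, the conditional mean of $d_{j,t}$ given the samples revealed before $\xi_{j,t}$ is $\frac1m\sum_i\big(F_j(x_{i,t})-F_j(x^*)\big)$.

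These conditional means average to $\frac1{mT}\sum_{i,t}F(x_{i,t})-F(x^*)$, which is at least $F(\hat x_T)-F(x^*)$ by convexity. The $d_{j,t}$ themselves average to at most $R_T/T$, which is at most $3LD\sqrt{\tau/T}$ by Theorem 1. The Azuma–Hoeffding inequality now gives (7). □

## VII. Conclusion

The regret theorem of Mitra, Hassani and Pappas follows from one inequality for a single mirror descent step and a count of the steps that separate two clients. The argument holds under their hypotheses and improves each of their three bounds. It uses only two properties of the server: all clients receive the same point, and the averaged Bregman potential does not increase. The regret bounds therefore hold for any aggregation rule with these properties.

[^1]: We read the tuned rate of [2] with $L$ outside the square root, since that rate minimizes their general bound. With $\eta=D/\sqrt{5\tau TL}$ the tuned claim would be false. Take $m=\tau=1$, $\mathcal X=[-1,1]$, $\psi(x)=x^2/2$, $z=1$, $L=10T$ and $l_t(x)=(-1)^{t+1}Lx$. Then $\eta L=2$, the iterates alternate between $1$ and $-1$, and $R_T\ge LT>5LD\sqrt T$ for $T>50$.
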